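# Which splitting laws make the simplex sampler mix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith proved that the Gibbs sampler on the $n$-simplex mixes in order $n\log n$ steps, and noted that its uniform splitting fraction can be replaced by a symmetric one with a twice differentiable distribution function. We determine how far this hypothesis can be weakened. For a symmetric atomless splitting law $F$ and $n\ge3$, the chain converges in total variation if and only if some product $F^{\otimes k}$ is not carried by a set of Hausdorff dimension zero. When this holds, the mixing time is at most polynomial in $n$, with an exponent depending on $F$. This includes the Cantor law, whose chain has a singular stationary distribution. When it fails, the distance to stationarity equals 1 at all times from almost every start. We also obtain the order $n\log n$ whenever a symmetric $F$ dominates a multiple of Lebesgue measure on some interval and has a finite negative moment.

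## 1. Introduction

How much randomness must each step of a continuous Markov chain contain if the chain is to forget its starting point completely? Contraction brings two copies of a chain close together, but convergence in total variation requires them to meet. The usual way to close the last gap is to shift a few update variables slightly. This is cheap when those variables have smooth densities, and it may be impossible when their law is singular.

We study this question for a chain on the simplex $\Delta_n=\{x\in[0,\infty)^n:\sum_i x[i]=1\}$. Fix a probability measure $F$ on $[0,1]$ that is symmetric under $\lambda\mapsto1-\lambda$ and is not carried by $\{0,1\}$. At each step, choose a uniform ordered pair $i\ne j$ and an independent $\lambda\sim F$, and set

$$
X_{t+1}[i]=\lambda\,(X_t[i]+X_t[j]),\qquad X_{t+1}[j]=(1-\lambda)(X_t[i]+X_t[j]).\tag{1.1}
$$

The other coordinates do not change. Write $K$ for the transition kernel and $\pi$ for its unique stationary distribution [5, Proposition 1.1]. With $\|\nu-\nu'\|_{\rm TV}=\sup_A|\nu(A)-\nu'(A)|$, put

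$$
t_{\rm mix}(n)=\inf\Big\{t:\ \sup_{x,y\in\Delta_n}\|K^t(x,\cdot)-K^t(y,\cdot)\|_{\rm TV}\le\tfrac14\Big\}.
$$

After $j\,t_{\rm mix}(n)$ steps, the distance to $\pi$ is at most $4^{-j}$ from every start.

For uniform $F$ this is the Gibbs sampler of Aldous and Fill [1], and Smith [13] showed that $t_{\rm mix}(n)$ has order $n\log n$. Section 6 of [13] states that the argument extends to laws with a twice differentiable distribution function. Later total variation results concern Beta laws. The law Beta$(1/2,1/2)$ describes the squared coordinates of Kac's walk, for which Pillai and Smith [10] found the order of the mixing time and Jain and Mizgerd [8] proved cutoff from a coordinate vector. Chen et al. [6] treat uniform splitting on arbitrary graphs and ask whether their method extends to other laws.

The closest work for general $F$ is by Caputo, Quattropani and Sau [5], who prove cutoff at order $n\log n$ in Wasserstein distance. They note that total variation can be too sensitive when the equilibrium is singular. We know of no earlier total variation mixing bound for this chain with a singular atomless $F$.

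Call $F$ **thin** if, for every $k\ge1$, the measure $F^{\otimes k}$ is carried by a Borel set of Hausdorff dimension zero. Otherwise call $F$ **thick**. For example, every law with a Hölder continuous distribution function is thick.

**Theorem 1.1 (Dichotomy).**

(a) *If $F$ is thick, there is $C=C(F)$ such that $t_{\rm mix}(n)\le n^C$ for all $n\ge3$.*

(b) *If $F$ is thin and atomless, then for every $n\ge3$, every $t$, and Lebesgue almost every $x\in\Delta_n$,*
$$\|K^t(x,\cdot)-\pi\|_{\rm TV}=1.$$

Thus an atomless splitting law gives either polynomial mixing or no convergence at all. The method also gives the exact order when $F$ has a smooth piece, even if most of $F$ is singular.

**Theorem 1.2 (One smooth piece).** *Suppose that $F$ dominates a positive multiple of Lebesgue measure on some nondegenerate interval, and that $E[\lambda^{-\theta}]<\infty$ for some $\theta>0$. Then there is $C=C(F)$ such that, as $n\to\infty$,*
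$$(\tfrac12-o(1))\,n\log n\le t_{\rm mix}(n)\le Cn\log n.$$

We do not claim that the polynomial bound in Theorem 1.1(a) is sharp. The order might be $n\log n$ for every thick law.

Sections 2–4 prove the upper bounds and Section 5 proves the lower bounds. Section 6 gives examples, including two laws that never mix although their average does.

## 2. Notation, basic lemmas and strategy

The step (1.1) multiplies the state by a random column-stochastic matrix $R$. This matrix preserves $H=\{h\in\mathbb R^n:\sum_i h[i]=0\}$. We give $H$ the Euclidean norm $|\cdot|$, and write $\|R\|$ and $R^*$ for the norm and adjoint of $R$ as an operator on $H$. Any operator on $H$ that commutes with all coordinate permutations is a multiple of the identity $I$.

The first lemma is the calculation of [13, Lemma 3.1] and [5, Lemma 3.1]. It does not need symmetry of $F$.

**Lemma 2.1 (Contraction).** *Let $\kappa_F=4E[\lambda(1-\lambda)]$. Then $E[RR^*]=E[R^*R]\le(1-\kappa_F/n)I$. A product $W$ of $t$ independent steps satisfies $E\|W\|^2\le ne^{-\kappa_Ft/n}$.*

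*Proof.* For $h\in H$ we have $E(h[i]^2+h[j]^2)=2|h|^2/n$ and $E(h[i]+h[j])^2\le2|h|^2/n$. Since $E[\lambda^2+(1-\lambda)^2]=1-\kappa_F/2$, it follows that $E|Rh|^2\le(1-\kappa_F/n)|h|^2$. Both $E[RR^*]$ and $E[R^*R]$ commute with permutations, and they have the same trace, so they are equal. Finally, iterate the one-step bound and use $\|W\|^2\le\operatorname{tr}W^*W$. ∎

**Lemma 2.2 (A spread-out piece).** *If $F$ is thick, there are $k\ge1$, $d\in(0,1]$, $r_0>0$, a nondegenerate compact interval $\Lambda\subset(0,1)$, and a Borel set $\Omega\subset\Lambda^k$ with $F^{\otimes k}(\Omega)>0$, such that*

$$\min_{i\le k}F([\omega_i-2r,\omega_i+2r])\le r^d\qquad(\omega\in\Omega,\ 0<r\le r_0).\tag{2.1}$$

*We may also require that $\omega_1\cdots\omega_k$ varies by a factor of at most $\sqrt2$ on $\Omega$.*

*Proof.* A measure whose lower local dimension vanishes almost everywhere is carried by a set of dimension zero [7, Proposition 2.3]. Hence, for some $k,d,r_0$, the product of the $k$ masses in (2.1) is at most $r^{kd}$ for all $r\le r_0$, on a set of positive measure. This gives (2.1) on that set.

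If $0$ and $1$ are atoms of $F$, a coordinate equal to either of them cannot witness (2.1) for small $r$. Fix the positions and values of such coordinates on a subset of positive measure, and delete them. Then intersect with a sufficiently small cube inside the open unit cube. ∎

A *block* is a sample from $F^{\otimes k}$ conditioned on $\Omega$. Let $F_r$ be the restriction of $F$ to $\{\lambda:F([\lambda-2r,\lambda+2r])\le r^d\}$. It gives mass at most $r^d$ to every interval of length $2r$. Summing over the index that witnesses (2.1) in each block, we see that $M$ independent blocks satisfy

$$P[(\omega^1,\dots,\omega^M)\in A]\le C_M\sup_{A'}F_r^{\otimes M}(A')\qquad(r\le r_0).\tag{2.2}$$

Here $A'\subset\Lambda^M$ ranges over the sections of $A$ obtained by leaving one coordinate *free* in each block and *freezing* the others at values in $\Lambda$.

We use one deep result, which comes from the discretized sum-product theorem. It is a special case of [4, Lemma 8.43], restated in [12, Lemma 4.1].

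**Lemma 2.3 (Bourgain).** *Let $Z_1,Z_2,\dots$ be i.i.d. in $[1/2,1]$. Suppose that, for some $C,d>0$, every interval $J$ satisfies $P[Z_1\in J]\le C|J|^d$. Then there are $m\ge1$ and $\tau>0$ such that $|E\,e^{i\xi Z_1\cdots Z_m}|\le|\xi|^{-\tau}$ for all large $|\xi|$.*

The upper bound has two stages. Occasionally, a run of consecutive updates cycles around three coordinates. The first stage shows that such a run, of bounded length, produces one smooth degree of freedom. This lets us add a tiny Gaussian kick in one direction while barely changing the law of the chain. Given all the update matrices, the final state is then Gaussian. The second stage shows that its covariance is large enough to hide the starting point, although that covariance may be degenerate.

The following symbols are used throughout:

- $R,W$: update matrices and their products.
- $k,d,\Omega,\Lambda$: the objects of Lemma 2.2.
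- $g,w$: affine maps $z\mapsto az+b$, identified with $(a,b)$ and multiplied by composition.
- $v,\sigma$: the direction and size of a Gaussian kick.

## 3. First stage: smoothing on three coordinates

Assume that $F$ is thick. Put $\varphi_\lambda(z)=\lambda(1-z)$. A *letter* is the random map
$$g=\varphi_{\omega_1}\circ\cdots\circ\varphi_{\omega_{2k}},$$
where $(\omega_1,\dots,\omega_{2k})$ consists of two independent blocks. Writing $P_l=\omega_1\cdots\omega_l$, its slope and intercept are
$$a=P_{2k},\qquad b=\sum_{l=1}^{2k}(-1)^{l-1}P_l.$$
Every letter maps $[0,1]$ into itself, and $a_0\le a\le\min(2a_0,1)$ for a constant $a_0>0$.

**Lemma 3.1 (Smoothing).** *There are $L$ and $C$ with the following property. If $g_1,\dots,g_L$ are independent letters, $z\in[0,1]$, and $Z=g_1\cdots g_L(z)$, then*
$$\|\mathcal L(Z+u)-\mathcal L(Z)\|_{\rm TV}\le C|u|\qquad(u\in\mathbb R).$$

For smoothing by convolution in perfect Lie groups, see [3]. Our group is solvable, and we will use the fact that reordering affine maps changes the intercept of their product but not its slope. In this section, constants implicit in $\lesssim$ do not depend on $z$ or on the scales $r,\rho,N$.

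For $q$ a power of two, we define a random family $(w_1,\dots,w_q)$ of affine maps with a common slope, built from $2q$ independent letters. For $q=1$, take $w_1=g'^{-1}g$. Given two independent families $(w_j)$ and $(w'_j)$ of size $q$, the family of size $2q$ consists of

$$w_j'^{-1}w_j=\Big(\frac a{a'},\frac{b_j-b'_j}{a'}\Big),\qquad w_jw_j'^{-1}=\Big(\frac a{a'},\,b_j-\frac a{a'}b'_j\Big),\qquad j\le q.\tag{3.1}$$

Let $\mathbf b\in\mathbb R^q$ be the vector of intercepts of the family of size $q$.

**Lemma 3.2 (Intercepts avoid small sets).** *For each such $q$ there is $c_q>0$ such that the following holds for all small $\rho$. If $\mathcal E\subset\mathbb R^q$ is a union of at most $\rho^{-dq/2}$ cubes of side $\rho$, then $P[\mathbf b\in\mathcal E]\le\rho^{c_q}$.*

*Proof.* We first find a nonzero Jacobian. Regard the slopes and intercepts of the letters as independent variables in $((0,\infty)\times\mathbb R)^{2q}$. The map from these variables to $(a,\mathbf b)$ is a submersion on some nonempty open set. This is clear for $q=1$. It persists under (3.1), because for $a\ne a'$ the two new intercepts are an invertible linear function of $(b_j,b_j')$. So the Jacobian of $\mathbf b$ has a $q\times q$ minor $\Gamma$ that is not identically zero. This minor is a polynomial divided by a monomial in the slopes.

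Now choose one free coordinate in each of the $4q$ blocks. Denote the free coordinates by $x\in\Lambda^{4q}$ and freeze the others. If $i<j$ are the two free indices of a letter, then

$$\left|\det\frac{\partial(a,b)}{\partial(\omega_i,\omega_j)}\right|=\frac a{\omega_i\omega_j}\Big|\sum_{i\le l<j}(-1)^{l-1}P_l\Big|\ge aP_i(1-\omega_{i+1})\gtrsim1.\tag{3.2}$$

Hence the numerator of $\Gamma$ is a nonzero polynomial in $x$ of bounded degree, for every value of the frozen coordinates. By compactness, the modulus of its largest coefficient is bounded below uniformly in those values.

We next show that $\Gamma$ is rarely small. Let $p$ be a nonzero polynomial in one variable, of degree at most $D$, and let $r\le1$. If $u\in[0,1]$ is at distance at least $r$ from a complex root $\zeta$, then $|u-\zeta|\ge r(1+|\zeta|)/3$. So, outside $D$ intervals of length $2r$, the value $|p(u)|$ is at least $(r/3)^D$ times the modulus of the largest coefficient. Substituting the variables of $\Gamma$ one at a time, we get $|\Gamma|\gtrsim r^{4qD}$ outside a set of $F_r^{\otimes4q}$-measure $4qDr^d$, for some fixed $D$. Put $\alpha=d/8$ and take $r$ to be a small power of $\rho$. Then (2.2) gives

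$$P[|\Gamma|\le\rho^\alpha]\le\rho^{c}\quad\text{for some }c>0.\tag{3.3}$$

It remains to treat the event $\{|\Gamma|>\rho^\alpha,\ \mathbf b\in\mathcal E\}$. On this event, (3.2) and the Cauchy–Binet formula show that some $q\times q$ minor of $\partial\mathbf b/\partial x$ has modulus $\gtrsim\rho^\alpha$. There are boundedly many minors. Fix one, and fix the $3q$ free coordinates that do not index its columns. This leaves a map $\Phi:\Lambda^q\to\mathbb R^q$ with bounded first and second derivatives.

Partition $\Lambda^q$ into $O(\rho^{-\alpha q})$ cells whose side is a sufficiently small multiple of $\rho^\alpha$. If the chosen minor is $\gtrsim\rho^\alpha$ somewhere in a cell, then $|\Phi(u)-\Phi(u')|\gtrsim\rho^\alpha|u-u'|$ throughout that cell. Within it, the preimage of a $\rho$-cube has diameter at most $r=C\rho^{1-\alpha}$, and so has $F_r^{\otimes q}$-measure at most $r^{dq}$. Applying (2.2) with this $r$,
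$$P[|\Gamma|>\rho^\alpha,\ \mathbf b\in\mathcal E]\lesssim\rho^{-dq/2}\rho^{-\alpha q}\rho^{(1-\alpha)dq}\le\rho^{dq/4}.$$
Together with (3.3), this proves the lemma. ∎

*Proof of Lemma 3.1.* By (2.2), the variable $a_0/a$ satisfies the hypothesis of Lemma 2.3. So there are $m$ and $\tau>0$ such that the product $A$ of $m$ independent slopes satisfies

$$|E\,e^{i\xi/A}|\lesssim|\xi|^{-\tau}.\tag{3.4}$$

Fix a power of two $q\ge40/d$. Choose $\varepsilon>0$ so small that $\gamma=3q^2\varepsilon$ satisfies

$$2\varepsilon+2\gamma<\min(\tau/2,\,1/q),\qquad\gamma<c_q/2.\tag{3.5}$$

Set $L=(m+1)\lceil3/\varepsilon\rceil$.

Let $\nu_l$ be the law of $g_1\cdots g_l(z)$, and let $\hat\nu_l(\xi)=\int e^{i\xi u}\,d\nu_l(u)$. For large $N$ and $0\le l\le L$, define $f_l\in L^2(0,\infty)$ by
$$f_l=\hat\nu_l\,\mathbf 1_{[a_0^{L-l}N,\,2N]}.$$
We claim that $\|f_L\|_2\le N^{-2}$ for all large $N$, uniformly in $z$. Summing over dyadic $N$ will then bound $\int\xi^2|\hat\nu_L|^2$. So $\nu_L$ will have a density whose weak derivative is bounded in $L^2(\mathbb R)$ and supported in $[0,1]$, hence bounded in $L^1$. This implies the lemma.

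Suppose instead that $\|f_L\|_2>N^{-2}$.

*Step 1: a vector with large correlations.* The formula
$$(U_{(a,b)}f)(\xi)=a^{1/2}e^{i\xi b}f(a\xi)$$
defines a unitary representation of the affine maps of positive slope. The function $f_{l+1}$ is a restriction of $E[a^{-1/2}U_gf_l]$. In particular $\|f_{l+1}\|_2\lesssim\|f_l\|_2$, and so every $\|f_l\|_2$ is at least $N^{-3}$.

Since $\|f_0\|_2\le\sqrt{2N}$, we have $\|f_L\|_2/\|f_0\|_2\ge N^{-3}$. By the choice of $L$, some $l$ satisfies $\|f_{l+m+1}\|_2\ge N^{-\varepsilon}\|f_l\|_2$. Both ratios $\|f_{l+m+1}\|_2/\|f_{l+m}\|_2$ and $\|f_{l+m}\|_2/\|f_l\|_2$ are then $\gtrsim N^{-\varepsilon}$. Put
$$f=f_{l+m}/\|f_{l+m}\|_2,\qquad\psi(w)=|\langle U_wf,f\rangle|.$$
Note that $\psi(w)=\psi(w^{-1})\le1$. The first ratio gives

$$N^{-2\varepsilon}\lesssim\|E[a^{-1/2}U_gf]\|_2^2\lesssim E\,\psi(g'^{-1}g).\tag{3.6}$$

We also have $|f_{l+m}(\xi)|^2\le E|f_l(A\xi)|^2$. After a change of variables, the second ratio gives, for every measurable $p\ge0$,

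$$\int|f|^2p\ \lesssim\ N^{2\varepsilon}\sup_{\xi\in[a_0^LN,\,2N]}E\,p(\xi/A).\tag{3.7}$$

*Step 2: a whole family correlates with $f$.* We use a tensor form of the Cauchy–Schwarz argument for symmetry sets; see [14, Chapter 2], and [9] for its use in the affine group. For any random finite tuple $(w_j)$ and an independent copy $(w_j')$,

$$E\prod_j\psi(w_j'^{-1}w_j)\ge\Big(E\prod_j\psi(w_j)\Big)^2.\tag{3.8}$$

To see this, multiply $\bigotimes_jU_{w_j}f$ by a phase to get a vector $V$ with $\langle V,\bigotimes_jf\rangle=\prod_j\psi(w_j)$. The right side of (3.8) is at most $\|EV\|^2=E\langle V,V'\rangle$, which is at most the left side.

Let $p_q=E\prod_{j\le q}\psi(w_j)$ for our family of size $q$. Apply (3.8) to the tuple consisting of the $w_j$ and their inverses. By (3.1) and Jensen's inequality, $p_{2q}\ge p_q^4$. Starting from (3.6), we obtain $p_q\gtrsim N^{-2q^2\varepsilon}$. Hence, for large $N$,

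$$P\big[\min_j\psi(w_j)\ge N^{-\gamma}\big]\ge p_q-N^{-\gamma}\ge N^{-\gamma}.\tag{3.9}$$

*Step 3: each slope admits few intercepts.* Put $\rho=N^{-1/2}$ and fix any $a>0$. Suppose that $b_1,\dots,b_M$ are $\rho$-separated and that $\psi(a,b_j)\ge N^{-\gamma}/2$ for every $j$. Choose phases $\chi_j$ with $\chi_j\langle U_{(a,b_j)}f,f\rangle=\psi(a,b_j)$. Cauchy–Schwarz, (3.7) and (3.4) give
$$\tfrac14M^2N^{-2\gamma}\le\int|f(\xi)|^2\Big|\sum_j\chi_je^{i\xi b_j}\Big|^2d\xi\lesssim N^{2\varepsilon}\big(M+M^2N^{-\tau/2}\big).$$
By (3.5), the last term can be absorbed on the left, so $M\lesssim N^{2\varepsilon+2\gamma}$. Therefore $\{b:\psi(a,b)\ge N^{-\gamma}/2\}$ is covered by $O(N^{2\varepsilon+2\gamma})$ intervals of length $\rho$.

*Step 4: counting.* The common slope of the family lies in a fixed compact subset of $(0,\infty)$. The function $f$ is supported on an interval in $[0,2N]$, on which its modulus and Lipschitz constant are at most $N^3$. For slopes in this compact set, it follows that
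$$|\psi(a,b)-\psi(a',b)|\lesssim N^{9/2}|a-a'|+N^{7/2}|a-a'|^{1/2}.$$
Rounding the slope to a grid of mesh $N^{-9}$ thus changes $\psi$ by $O(N^{-1})$.

On the event in (3.9), Step 3 now places $\mathbf b$ in a deterministic union of $O(N^{9+(2\varepsilon+2\gamma)q})$ cubes of side $\rho$. For large $N$ this number is at most $N^{10}\le\rho^{-dq/2}$. By Lemma 3.2, the event has probability at most $N^{-c_q/2}$. This contradicts (3.9), since $\gamma<c_q/2$. ∎

## 4. Second stage: hiding the starting point

Pillai and Smith [11] couple Kac's walk on $SO(n)$ by perturbing update variables and controlling the resulting Jacobian. We follow that general idea, but use additive perturbations, which make the system exactly linear. The potential below is related to the trace potentials of [2] and to the covariance recursion of the Kalman filter. It requires no lower bound on any singular value.

**Lemma 4.1 (Linear chains with kicks).** *Let $(R_t,v_t,S_t)$ be i.i.d. copies of $(R,v,S)$. Here $R$ is column-stochastic, $v\in H$ satisfies $|v|^2\le2$, and $S$ is a uniformly bounded self-adjoint operator on $H$. Suppose that, for some $\kappa,\beta\in(0,1]$:*

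1. *$RR^*\le I+S$ and $E[S]\le-\kappa I$;*
2. *$0\le S\le(1-\beta)I$ whenever $v\ne0$;*
3. *$E[vv^*]\ge\kappa I$.*

*Let $\tilde K$ be the kernel of $\tilde X_t=R_t\tilde X_{t-1}+\sigma\zeta_tv_t$, where $0<\sigma\le1/2$ and the $\zeta_t$ are standard Gaussians, independent of each other and of everything else. Then, for all $x,y\in\Delta_n$,*
$$\|\tilde K^T(x,\cdot)-\tilde K^T(y,\cdot)\|_{\rm TV}\le\sigma^{-1}\sqrt n\,e^{-\beta\kappa T/6}.$$

*Proof.* Fix $\eta>0$. Define operators on $H$ by $M_t=R_T\cdots R_{t+1}$, with $M_T=I$, and
$$J_t=\eta I+\sum_{s=t+1}^TM_sv_sv_s^*M_s^*,\qquad Q_t=M_t^*(J_t+M_tM_t^*)^{-1}M_t.$$
Then $0\le Q_t\le I$. We show that $\operatorname{tr}Q_t$ contracts in mean as $t$ decreases. Drop the index $t$ from $M,Q,R,v,S$.

First replace $J_t$ by $J_{t-1}$. By the Sherman–Morrison formula,
$$Q':=M^*(J_{t-1}+MM^*)^{-1}M=Q-uu^*,\qquad u=\frac{Qv}{\sqrt{1+\langle v,Qv\rangle}}.$$
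Here $0\le Q'\le I$ and $|u|^2\ge|Qv|^2/3$.

Next replace $M$ by $MR$. For $J>0$, the function
$$\Sigma\mapsto\operatorname{tr}\big(\Sigma(J+\Sigma)^{-1}\big)=n-1-\operatorname{tr}\big(J(J+\Sigma)^{-1}\big)$$
is concave on $\Sigma\ge0$, with gradient $(J+\Sigma)^{-1}J(J+\Sigma)^{-1}$. Its tangent at $\Sigma=MM^*$, with $J=J_{t-1}$, gives
$$\operatorname{tr}Q_{t-1}\le\operatorname{tr}Q'+\operatorname{tr}\big((RR^*-I)(Q'-Q'^2)\big)\le\operatorname{tr}Q'+\operatorname{tr}\big(S(Q'-Q'^2)\big).$$
Expanding $Q'=Q-uu^*$,
$$\operatorname{tr}\big(S(Q'-Q'^2)\big)=\operatorname{tr}\big(S(Q-Q^2)\big)+\langle Su,(2Q-I)u\rangle-|u|^2\langle Su,u\rangle.$$
By assumption 2 and $\|2Q-I\|\le1$, the last two terms total at most $(1-\beta)|u|^2$. Thus
$$\operatorname{tr}Q_{t-1}\le\operatorname{tr}Q-\tfrac\beta3|Qv|^2+\operatorname{tr}\big(S(Q-Q^2)\big).$$
The pair $(v,S)$ is independent of $Q$. By assumptions 1 and 3, the conditional mean of the right side given $Q$ is at most
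$$\operatorname{tr}Q-\tfrac{\beta\kappa}3\operatorname{tr}Q^2-\kappa\operatorname{tr}(Q-Q^2)\le\big(1-\tfrac{\beta\kappa}3\big)\operatorname{tr}Q.$$
As $\eta\downarrow0$, $\operatorname{tr}Q_0$ increases to a limit $D$, and we have shown that $E[D]\le ne^{-\beta\kappa T/3}$.

Now condition on all the $R_t$ and $v_t$. The two final laws are Gaussian, with means differing by $M_0(x-y)$ and common covariance $\sigma^2(J_0-\eta I)$. If $D\le1/2$, then for every $\eta>0$,
$$M_0^*J_0^{-1}M_0=Q_0(I-Q_0)^{-1}\le2DI.$$
Let $\eta\downarrow0$ and use $|x-y|^2\le2$. The difference of the means lies in the range of the covariance and has Mahalanobis length at most $2\sqrt D/\sigma$. So the conditional total variation distance is at most $\sqrt D/\sigma$. The same bound is trivial if $D>1/2$. Averaging proves the lemma. ∎

To remove the kicks, let $K_0$ be the kernel with $\sigma=0$, and put $\operatorname{err}(x)=\|K_0(x,\cdot)-\tilde K(x,\cdot)\|_{\rm TV}$. Start a $K_0$-chain $X$ and a $\tilde K$-chain $\tilde X$ at the same, possibly random, point of $\Delta_n$. Coupling them maximally at each step until they separate gives

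$$\|\mathcal L(X_T)-\mathcal L(\tilde X_T)\|_{\rm TV}\le\sum_{t<T}E\operatorname{err}(X_t).\tag{4.1}$$

*Proof of Theorem 1.1(a).* Take $L$ from Lemma 3.1 and put $\ell=2kL$. Choose $B=O(n\log n)$ so that $ne^{-\kappa_FB/n}\le1/(200n^2)$. Group the updates into rounds of length $B+\ell+1$. Within a round, let $W$ be the product of the first $B$ updates and $R$ the product of all of them. Number the last updates $1,\dots,\ell+1$, with fractions $\lambda_1,\dots,\lambda_{\ell+1}$.

Let $\bar x$ be the barycenter of $\Delta_n$. Call the round *active* if there are distinct coordinates $i_0,i_1,i_2$, indexed modulo 3, such that:

- $\|W\|\le1/(10n)$ and $(W\bar x)[i_0]\ge1/n$;
- update $t$ uses the ordered pair $(i_t,i_{t+1})$, for $1\le t\le\ell+1$;
- $(\lambda_\ell,\dots,\lambda_1)\in\Omega^{2L}$.

By Lemma 2.1, the bound on $\|W\|$ holds with probability at least $1/2$. Some coordinate of $W\bar x$ is always at least $1/n$. Hence
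$$\tfrac12\,n^{-2(\ell+1)}F^{\otimes k}(\Omega)^{2L}\le P[\text{active}]\le\tfrac14,$$
where the upper bound follows from the constraint on the second pair alone.

Suppose that an active round starts at $x\in\Delta_n$. Since $|x-\bar x|\le1$, the total mass $s$ of the three coordinates in $Wx$ is at least $1/(2n)$. Let $sz_0=(Wx)[i_0]$, and let $sz_t$ be the mass at $i_t$ just after update $t$. That update leaves out $i_{t-1}$, so
$$z_t=\lambda_t(1-z_{t-1}).$$
At the end of the round, the masses at $i_\ell,i_{\ell+1},i_{\ell+2}$ are
$$sz_\ell,\qquad\lambda_{\ell+1}s(1-z_\ell),\qquad(1-\lambda_{\ell+1})s(1-z_\ell).$$

In an active round, set
$$v=e_{i_\ell}-\lambda_{\ell+1}e_{i_{\ell+1}}-(1-\lambda_{\ell+1})e_{i_{\ell+2}},$$
where the $e_i$ are the standard basis vectors. Then $1\le|v|^2\le2$. In all other rounds set $v=0$.

Adding $\sigma\zeta v$ at the end of an active round is the same as adding $\sigma\zeta/s$ to $z_\ell$. Conditionally on the round being active, on $W$, on the triple and on $\lambda_{\ell+1}$, the variable $z_\ell$ has the law in Lemma 3.1. Therefore $\operatorname{err}(x)\le Cn\sigma$ for every $x\in\Delta_n$.

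We check the hypotheses of Lemma 4.1. In an active round, the last $\ell+1$ updates act by a column-stochastic $3\times3$ block, so $\|R\|\le\sqrt3\,\|W\|\le1$. Take $S=0$ in active rounds and $S=RR^*-I$ otherwise. Then
$$E[S]\le\big(E\|R\|^2-\tfrac34\big)I\le-\tfrac12I.$$
By permutation symmetry, $E[vv^*]\ge n^{-1}P[\text{active}]\,I$. So the lemma applies with $\beta=1$ and $\kappa=n^{-C_1}$, for some $C_1=C_1(F)$.

By Lemma 4.1 and (4.1), the laws of the original chain after $T$ rounds, from any two starts, differ by at most
$$2CTn\sigma+\sigma^{-1}\sqrt n\,e^{-\kappa T/6}.$$
Take $\sigma=1/(16CTn)$ and $T=\lceil C_2\kappa^{-1}\log n\rceil$. If $C_2$ is large enough, this is at most $1/4$ for every $n\ge3$. The total number of updates is polynomial in $n$. ∎

When $F$ has a smooth piece, a single update can carry a kick. We only need to know that the updated coordinates hold enough mass.

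**Lemma 4.2 (No small coordinates).** *Suppose that $E[\lambda^{-\theta}]<\infty$ for some $\theta>0$. There are $C_3,C_4$ such that, for $n\ge3$, every start, and all $t\ge t_1:=\lceil C_3n\log n\rceil$,*
$$P\big[\min_iX_t[i]<n^{-C_4}\big]\le n^{-2}.$$

*Proof.* It suffices to bound below every entry of the product $W$ of the last $t_1$ updates. A *path* is the trajectory of a token that may move to either coordinate of a pair whenever its current coordinate is updated. Its length is the number of such updates. The entry $W_{ij}$ is at least the product of the splitting fractions along any path from $j$ to $i$.

The number of coordinates reachable from $j$ increases from $l$ to $l+1$ with probability $p_l=2l(n-l)/(n(n-1))\ge2/n$ per step. So the time $T_j$ needed to reach every coordinate satisfies
$$E\,e^{T_j/n}\le\exp\Big(\sum_{l<n}\frac2{np_l}\Big)\le n^{O(1)}.$$
For large $C_3$, this gives $P[T_j>t_1]\le n^{-5}$.

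The sum of $2^{\text{length}}$ over all paths from $j$ has mean $(1+6/n)^{t_1}$. So, outside probability $n^{-5}$, all these paths have length at most $C\log n$.

When neither exception occurs, choose a path from $j$ to $i$ using only the sequence of pairs. Its fractions are independent with law $F$. Their product is below $n^{-C_4}$ with probability at most $n^{-\theta C_4}(E\lambda^{-\theta})^{C\log n}$, which is at most $n^{-5}$ for large $C_4$. A union bound over $i,j$ finishes the proof. ∎

*Proof of the upper bound in Theorem 1.2.* Write $F=pG+(1-p)F'$, where $0<p\le\kappa_F/6$ and $G$ is uniform on an interval inside $[c,1-c]$ for some $c>0$. At each update, toss a coin to decide which component supplies $\lambda$.

If it is $F'$, put $v=0$ and $S=RR^*-I$. If it is $G$, put $v=e_i-e_j$, and define $S$ on $H$ by
$$\langle Sh,h\rangle=(1-2c)^2\big(h[i]^2+h[j]^2\big).$$
The $2\times2$ block of $R$ has squared norm $1+(2\lambda-1)^2$, so $RR^*\le I+S$ in this case too.

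We have $(1-p)\kappa_{F'}\ge\kappa_F-p$. Lemma 2.1, applied to $F'$, gives
$$E[S]\le\frac{-(\kappa_F-p)+2p}{n}\,I\le-\frac pnI.$$
Also $E[vv^*]=\frac{2p}{n-1}I$. So Lemma 4.1 applies with $\kappa=p/n$ and $\beta=1-(1-2c)^2$.

A kick shifts $\lambda$ by $\sigma\zeta/(x[i]+x[j])$. Hence $\operatorname{err}(x)\le\min(1,C\sigma/\min_ix[i])$. Run the chain for $t_1$ steps, and apply (4.1) to the next $T$ steps. By Lemmas 4.1 and 4.2, the laws at time $t_1+T$ from any two starts differ by at most
$$2T\big(n^{-2}+C\sigma n^{C_4}\big)+\sigma^{-1}\sqrt n\,e^{-\beta pT/(6n)}.$$
This tends to zero for $\sigma=n^{-C_4-2}$ and $T=\lceil C_5n\log n\rceil$ with $C_5$ large. ∎

## 5. Lower bounds

The lower bound in Theorem 1.2 is the coupon collector argument of [13]. Start at $e_1$ and fix $\varepsilon>0$. After $(\frac12-\varepsilon)n\log n$ steps, with probability tending to one, some other coordinate has never been updated and is still zero. Lemma 4.2, applied to a stationary start, shows that this event has $\pi$-probability at most $n^{-2}$.

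For thin laws, we show that the state at every finite time still distinguishes between typical starting points.

*Proof of Theorem 1.1(b).* Fix $n\ge3$ and $t\ge1$; the case $t=0$ is immediate. By inner regularity, $F^{\otimes t}$ is carried by a $\sigma$-compact set of dimension zero. For a fixed start $x$ and a fixed sequence of pairs, $X_t$ is a polynomial function of the $t$ fractions. Taking the union over the finitely many sequences, $K^t(x,\cdot)$ is carried by a $\sigma$-compact set $\mathcal Z_x$ of dimension zero. In particular, the projection of $\mathcal Z_x$ to the first coordinate is Lebesgue null.

Let $W=R_t\cdots R_1$. We claim that $y\mapsto(Wy)[1]$ is almost surely nonconstant on $\Delta_n$. Its coefficient vector is $R_1^{\mathsf T}\cdots R_t^{\mathsf T}e_1$. A transposed update replaces both $h[i]$ and $h[j]$ by $\lambda h[i]+(1-\lambda)h[j]$. If $h[i]=h[j]$, nothing changes. Otherwise the new value has an atomless law, so it almost surely differs from the value at any given third coordinate. Thus a nonconstant vector stays nonconstant almost surely, which proves the claim.

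For almost every $W$, the set $\{y\in\Delta_n:Wy\in\mathcal Z_x\}$ is therefore Lebesgue null. By Fubini's theorem, $K^t(y,\mathcal Z_x)=0$ for almost every $y$. So for every $x$ and almost every $y$, the laws $K^t(x,\cdot)$ and $K^t(y,\cdot)$ are mutually singular.

Let $x_1,x_2,\dots$ be independent uniform points of $\Delta_n$. Almost surely the laws $K^t(x_j,\cdot)$ are pairwise singular, and so they are carried by disjoint Borel sets $A_j$. Hence
$$\sum_{j\ge1}\big(1-\|K^t(x_j,\cdot)-\pi\|_{\rm TV}\big)\le\sum_{j\ge1}\pi(A_j)\le1.$$
The summands on the left are i.i.d. and nonnegative, so they vanish almost surely. ∎

## 6. Examples and closely related walks

**Cantor splitting.** The middle-thirds Cantor law is thick, so its chain mixes in polynomial time. After any update, the updated pair either has zero mass or is divided in a ratio belonging to the Cantor set. So $\pi$ and all the laws $K^t(x,\cdot)$ are singular with respect to Lebesgue measure. A singular equilibrium is therefore no obstacle to polynomial mixing in total variation.

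**Two laws that fail separately and succeed together.** For an infinite set $A\subset\{1,2,\dots\}$, let $F_A$ be the law of
$$\tfrac12+\sum_{j\in A}\epsilon_j4^{-j},$$
where the $\epsilon_j$ are independent fair signs. This law is symmetric and atomless. Choose $A$ so that both $A$ and $A^c$ have lower density zero.

The support of $F_A^{\otimes k}$ is covered by $2^{k|A\cap[1,j]|}$ cubes of side $4^{-j}$ for every $j$. So $F_A$ is thin, and the same holds for $F_{A^c}$. Neither chain converges in total variation for any $n\ge3$, although both converge in Wasserstein distance in order $n\log n$ steps [5]. In particular, the smoothness hypothesis of [13, Section 6] cannot be weakened to continuity of the distribution function.

On the other hand, $F_A\otimes F_{A^c}$ gives mass $O(r^{1/2})$ to every square of side $r$. Hence $(F_A+F_{A^c})/2$ is thick, and its chain mixes in polynomial time. This law is itself carried by a set of dimension zero, so the products in the definition of thickness are needed.

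**Averaging with occasional random splits.** For fixed $p\in(0,1]$, Theorem 1.2 applies to $F=(1-p)\delta_{1/2}+p\,\mathrm{Unif}[0,1]$. Any fixed positive proportion of uniform splits thus gives total variation mixing in order $n\log n$ steps.

**Atoms.** The atomless assumption cannot be dropped from Theorem 1.1(b). For $F=\delta_{1/2}$ and $n=4$, updating the pairs $(1,2),(3,4),(1,3),(2,4)$ sends every state to the barycenter. This thin law therefore does converge in total variation when $n=4$. We have not classified thin laws with atoms.

## References

[1] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[2] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).

[3] Y. Benoist and N. de Saxcé. Convolution in perfect Lie groups. *Math. Proc. Cambridge Philos. Soc.* 161 (2016).

[4] J. Bourgain. The discretized sum-product and projection theorems. *J. Anal. Math.* 112 (2010), 193–236.

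[5] P. Caputo, M. Quattropani and F. Sau. A universal cutoff phenomenon for mean-field exchange models. arXiv:2506.12816.

[6] Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao and M. Zhao. A tale of two walks: from Kac to KMP and back. arXiv:2609.38044.

[7] K. Falconer. *Techniques in Fractal Geometry.* Wiley, 1997.

[8] V. Jain and C. Mizgerd. Total variation cutoff for Kac's walk on the sphere. arXiv:2607.13401.

[9] B. Murphy. Upper and lower bounds for rich lines in grids. *Amer. J. Math.* 143 (2021).

[10] N. S. Pillai and A. Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Ann. Appl. Probab.* 27 (2017).

[11] N. S. Pillai and A. Smith. On the mixing time of Kac's walk and other high-dimensional Gibbs samplers with constraints. *Ann. Probab.* 46 (2018).

[12] T. Sahlsten and C. Stevens. Fourier transform and expanding maps on Cantor sets. arXiv:2009.01703.

[13] A. Smith. A Gibbs sampler on the $n$-simplex. *Ann. Appl. Probab.* 24 (2014), 114–130.

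[14] T. Tao and V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.
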